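\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Lp}{\mathbb{L}}
\newcommand{\Mn}{\mathcal{M}_n}
\newcommand{\F}{\mathcal{F}_d}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\title{A short proof of the oracle inequality for\\
adaptive local density estimation in tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
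Brenner Miguel and Steck proved a pointwise oracle inequality for a data-driven
spectral cut-off estimator of a density observed through its Radon transform.
We give an elementary proof of about one page. The stochastic error is compared
directly with the empirical penalty, so there is no need to show that this
penalty concentrates. For the same estimator, the argument halves the required
tuning constant, lowers the leading constants and reduces the remainder to
$1/n$, whatever the density and the dimension. We also derive the two
accompanying lower bounds from a single mixture of two normal densities.
\end{abstract}

\section{Introduction}\label{sec:intro}

This note concerns the estimation of a density $f$ on $\R^d$, $d\geq2$, at a
fixed point $x\in\R^d$ in the model of positron emission tomography (PET). The
data are i.i.d.\ pairs $(S_j,U_j)\in\Sph\times\R$, $j=1,\dots,n$, with density
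$\rho_d^{-1}\Rad[f]$. Here $\Rad$ is the Radon transform and
$\rho_d:=2\pi^{d/2}/\Gamma(d/2)$ is the surface area of the unit sphere $\Sph$.

For the PET model, Cavalier \cite{Cav00} constructs a kernel-type estimator
which is efficient when the Fourier transform of $f$ decays exponentially.
Pointwise adaptation from a noisy Radon transform is treated in Cavalier
\cite{Cav01}. Brenner Miguel and Steck \cite{BMS} select the cut-off of the
estimator of \cite{Cav00} by the method of Goldenshluger and Lepski \cite{GL},
with an empirical penalty $\widehat V$. Their main result, Theorem 3.1 in
\cite{BMS}, is an oracle inequality for this choice, and they complement it by
two lower bounds over Sobolev ellipsoids.

The proof in \cite{BMS}, the only one we know of, passes through a
deterministic penalty $V$. It compares the stochastic error with $V$ by
integrating Bernstein's inequality, which also calls for a uniform bound on the
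variance. It then compares $V$ with $\widehat V$ by a moment inequality of high
order. A passage through the deterministic penalty is also used in recent work
on related selection rules, see Bertin and Klutchnikoff \cite{BK}.

Our contribution is a proof without this passage. Its only concentration tool
is Markov's inequality combined with $e^{z-z^2}\leq1+z$ for $z\geq-1/2$. The
ingredients themselves are known. The last inequality is Lemma 1 of
Cesa-Bianchi et al.\ \cite{CMS}. Deviation bounds in terms of the observed sum
of squares are studied by Bercu and Touati \cite{BT} and by Fan et al.\
\cite{FGL}, whose Corollary 2.3 is a close relative of our Lemma \ref{lem:exp}.
Splitting an event according to the size of that sum is the peeling device,
used for data-driven weights by Hansen et al.\ \cite{HRR}. The comparison
\eqref{eq:GL} below is the usual first step for such rules, compare \cite{BMS}
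and Lacour and Massart \cite{LM}. What we add is the observation that the
penalty of \cite{BMS} already has the form these tools require. For the lower
bounds we keep the Cauchy--Schwarz argument of \cite{BMS}, which goes back to
Brown and Low \cite{BL}, and only simplify the hypotheses.

The rest of this section recalls the Radon transform and the estimator. Section
\ref{sec:mm} states the minimax bounds and Section \ref{sec:dd} the oracle
inequality with its consequences. Proofs are collected in Appendix
\ref{sec:app}. The proof of the main result, Theorem \ref{thm:main}, uses only
\eqref{eq:sup}--\eqref{eq:bias} and Lemma \ref{lem:exp}.

\paragraph{Radon transform}
For $(s,u)\in\Sph\times\R$, the value $\Rad[f](s,u)$ is the integral of $f$
over the hyperplane $\{y\in\R^d:\langle y,s\rangle=u\}$. By Fubini's theorem,
$\Rad[f](s,\cdot)$ is the density of $\langle X,s\rangle$ when $X$ has density
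$f$. With $\F[f](t):=\int e^{i\langle t,y\rangle}f(y)\dd y$, this gives the
projection theorem $\int e^{iru}\Rad[f](s,u)\dd u=\F[f](rs)$. Hence the
variables $Y_j:=\langle S_j,x\rangle-U_j$ satisfy
\begin{equation}\label{eq:char}
 \E_f\big[e^{-irY_1}\big]
 =\frac1{\rho_d}\int_{\Sph}e^{-i\langle rs,x\rangle}\F[f](rs)\dd\sigma(s),
 \qquad r\in\R,
\end{equation}
where $\sigma$ is the surface measure. Throughout, $\PP_f$ and $\E_f$ refer to
a sample with density $\rho_d^{-1}\Rad[f]$.

\begin{ex}[Normal distribution]\label{ex:normal}
For $h>0$ let $\varphi_h$ be the density of $\mathrm N(x,h^2I_d)$. Then
$\Rad[\varphi_h](s,\cdot)$ is the density of $\mathrm N(\langle x,s\rangle,h^2)$.
In particular, $\Rad[\varphi_h]\leq h^{-1}\Rad[\varphi_1]$ for $h\leq1$.
\end{ex}

\paragraph{Estimation strategy}
For $m>0$, the estimator of \cite{Cav00} reads
\[
 \widehat f_m(x):=\frac1n\sum_{j=1}^nK_m(Y_j),\qquad
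 K_m(u):=\frac{\rho_d}{(2\pi)^d}\int_0^mr^{d-1}\cos(ur)\dd r=m^dK_1(mu).
\]
As $\rho_d/d$ is the volume of the unit ball, it is at most $2^d$, and so
\begin{equation}\label{eq:sup}
 |K_m|\leq(m/\pi)^d\leq m^d/9 .
\end{equation}
Following \cite{BMS}, we put
\[
 \widehat\mu_m:=\frac1n\sum_{j=1}^nmK_1^2(mY_j)
 =\frac1{nm^{2d-1}}\sum_{j=1}^nK_m^2(Y_j),\qquad
 \mu_m:=\E_f[\widehat\mu_m].
\]
Let $f_m(x):=\E_f[\widehat f_m(x)]$. By independence, the stochastic error
$\xi_m:=\widehat f_m(x)-f_m(x)$ obeys
\begin{equation}\label{eq:var}
 \E_f[\xi_m^2]\leq\mu_m\,m^{2d-1}/n .
\end{equation}
Suppose that $\F[f]\in\Lp^1(\R^d)$ and take the continuous version of $f$. By
\eqref{eq:char} and polar coordinates,
$f_m(x)=(2\pi)^{-d}\int_{\|t\|\leq m}e^{-i\langle t,x\rangle}\F[f](t)\dd t$,
and the same integral over $\R^d$ equals $f(x)$. Thus, for all $m'\geq m$,
\begin{equation}\label{eq:bias}
 |f_m(x)-f(x)|\vee|f_m(x)-f_{m'}(x)|\leq
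 b_m:=\frac1{(2\pi)^d}\int_{\|t\|>m}|\F[f](t)|\dd t ,
\end{equation}
where $\vee$ denotes the maximum and, later, $\wedge$ the minimum. The next
statement is Proposition 1.3 of \cite{BMS}. We need it only to turn risk bounds
into rates.

\begin{prop}\label{prop:mse}
If $\F[f]\in\Lp^1(\R^d)$, then for every $m>0$
\[
 \E_f\big[|\widehat f_m(x)-f(x)|^2\big]\leq b_m^2+\mu_m\frac{m^{2d-1}}n
 \qquad\text{and}\qquad
 \mu_m\leq C(d)\big(1+\|\F[f]\|_{\Lp^1}\big).
\]
\end{prop}

\section{Minimax theory}\label{sec:mm}

For $\beta,L>0$, let $\W^\beta(L)$ be the set of continuous densities $f$ on
$\R^d$ with
\[
 \|f\|_\beta^2:=\int_{\R^d}(1+\|t\|^2)^\beta|\F[f](t)|^2\dd t\leq L,
 \qquad\text{and write}\qquad a(\beta):=\frac{2\beta-d}{2\beta+d-1}.
\]
If $\beta>d/2$ and $f\in\W^\beta(L)$, the Cauchy--Schwarz inequality gives
$\|\F[f]\|_{\Lp^1}^2\leq L\int(1+\|t\|^2)^{-\beta}\dd t$ and
$b_m^2\leq L\int_{\|t\|>m}\|t\|^{-2\beta}\dd t$. Together with Proposition
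\ref{prop:mse}, this shows
\begin{equation}\label{eq:sob}
 b_m^2\leq C(L,\beta,d)\,m^{d-2\beta}\qquad\text{and}\qquad
 \mu_m\leq C(L,\beta,d).
\end{equation}
Inserting \eqref{eq:sob} into the risk bound of Proposition \ref{prop:mse}
yields Corollary 2.1 of \cite{BMS}.

\begin{cor}[Minimax upper bound]\label{cor:upper}
For $\beta>d/2$, $L>0$ and $m_o:=n^{1/(2\beta+d-1)}$,
\[
 \sup_{f\in\W^\beta(L)}\E_f\big[|\widehat f_{m_o}(x)-f(x)|^2\big]
 \leq C(L,\beta,d)\,n^{-a(\beta)} .
\]
\end{cor}

The matching lower bound is Theorem 2.2 of \cite{BMS}. With $\varphi_1$ as in
Example \ref{ex:normal}, set $L_{\beta,d}:=4\|\varphi_1\|_\beta^2$, which does
not depend on $x$.

\begin{thm}[Minimax lower bound]\label{thm:lower}
For each $\beta>0$ there is $c(\beta,d)>0$ such that, for all $n\in\N$ and
$L\geq L_{\beta,d}$, every estimator $\widehat f(x)$ satisfies
\[
 \sup_{f\in\W^\beta(L)}\E_f\big[|\widehat f(x)-f(x)|^2\big]
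 \geq c(\beta,d)\,n^{-a(\beta)} .
\]
\end{thm}

Since $m_o$ involves the unknown $\beta$, we now turn to a cut-off computed
from the sample.

\section{Data-driven method}\label{sec:dd}

We take the selection rule of \cite{BMS} unchanged. Let
$\Mn:=\{m\in\N:m\leq n^{1/(2d-1)}\}$ and $M_n:=\max\Mn$. For $\chi>0$ and
$m\in\Mn$ put
\begin{gather*}
 V(m):=\chi(1+\mu_m)\frac{m^{2d-1}\log n}n,\qquad
 \widehat V(m):=2\chi(1+\widehat\mu_m)\frac{m^{2d-1}\log n}n,\\
 \widehat A(m):=\max_{m'\in\Mn}
 \Big(|\widehat f_{m'\wedge m}(x)-\widehat f_{m'}(x)|^2-\widehat V(m')\Big)_+,
\end{gather*}
and let $\widehat m$ be any measurable minimiser of $\widehat A+\widehat V$
over $\Mn$.

\begin{thm}[Oracle inequality]\label{thm:main}
Suppose that $\F[f]\in\Lp^1(\R^d)$ and $\chi\geq12$. Then, for all $n\in\N$
and $x\in\R^d$,
\[
 \E_f\big[|\widehat f_{\widehat m}(x)-f(x)|^2\big]
 \leq\min_{m\in\Mn}\big(15\,b_m^2+12\,V(m)\big)+\frac1n .
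\]
\end{thm}

This contains Theorem 3.1 of \cite{BMS}, which assumes $\chi\geq24$ and gives
the bound $16\min_m(b_m^2+V(m))+C/n$, with $C$ depending on
$\|\F[f]\|_{\Lp^1}$, $\chi$ and $d$. For $\beta>d/2$ and $n\geq3$, the integer
$\lfloor(n/\log n)^{1/(2\beta+d-1)}\rfloor$ lies in $\Mn$. Evaluating the bound
there and using \eqref{eq:sob}, we recover the adaptive rate of \cite{BMS}.

\begin{cor}\label{cor:adap}
For $\beta>d/2$, $L>0$, $\chi\geq12$ and $n\geq3$,
\[
 \sup_{f\in\W^\beta(L)}\E_f\big[|\widehat f_{\widehat m}(x)-f(x)|^2\big]
 \leq C(L,\beta,d,\chi)\Big(\frac{\log n}n\Big)^{a(\beta)} .
\]
\end{cor}

\begin{rem}
The proof of Theorem \ref{thm:main} never asks whether $\widehat\mu_m$ is close
to $\mu_m$. It uses instead that the interval
$[\widehat\mu_m,1+\widehat\mu_m]$ contains one of the integers $1,\dots,m$.
That integer bounds the normalised sum of squares from above and the normalised
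penalty from below, which is all that Lemma \ref{lem:exp} needs. The function
$V$ appears only when expectations are taken at one fixed $m$.
\end{rem}

That the logarithm cannot be removed is the content of Theorem 3.4 of
\cite{BMS}, which we also reprove.

\begin{thm}[Lower bound under adaptation]\label{thm:loweradap}
Let $d/2<\beta'<\beta$ and $L\geq L_{\beta,d}$. There is
$c(\beta,\beta',d)>0$ with the following property. Whenever estimators
$\widehat f_n(x)$ and a constant $\mathfrak C$ satisfy
$\E_f[|\widehat f_n(x)-f(x)|^2]\leq\mathfrak C\,n^{-a(\beta)}$ for all
$n\in\N$ and $f\in\W^\beta(L)$, then
\[
 \liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{a(\beta')}
 \sup_{f\in\W^{\beta'}(L)}\E_f\big[|\widehat f_n(x)-f(x)|^2\big]
 \geq c(\beta,\beta',d).
\]
\end{thm}

\section{Appendix}\label{sec:app}

\subsection{A useful inequality}

\begin{lem}\label{lem:exp}
Let $T_1,\dots,T_n$ be i.i.d.\ real random variables and let $\lambda>0$
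satisfy $|\lambda T_1|\leq1/2$. Then, for every $t>0$,
\[
 \PP\bigg(\lambda\Big|\sum_{j=1}^n(T_j-\E[T_j])\Big|
 -\lambda^2\sum_{j=1}^nT_j^2\geq t\bigg)\leq2e^{-t}.
\]
\end{lem}

\begin{proof}
The function $\log(1+z)-z+z^2$ has derivative $z(1+2z)/(1+z)$, so on
$[-1/2,\infty)$ it attains its minimum $0$ at $z=0$. Therefore
$\E[e^{\lambda T_j-\lambda^2T_j^2}]\leq1+\lambda\E[T_j]\leq e^{\lambda\E[T_j]}$.
By independence, $\exp(\lambda\sum_j(T_j-\E[T_j])-\lambda^2\sum_jT_j^2)$ has
mean at most $1$. Apply Markov's inequality, and repeat with $-T_j$ in place of
$T_j$.
\end{proof}

\subsection{Proof of Section \ref{sec:intro}}

\begin{proof}[Proof of Proposition \ref{prop:mse}]
The first claim combines \eqref{eq:var} and \eqref{eq:bias}. For the second we
argue essentially as in \cite{BMS}. By \eqref{eq:char} and polar coordinates,
\[
 \int_\R\big|\E_f[e^{-irY_1}]\big|\dd r
 \leq2+2\int_1^\infty r^{d-1}\big|\E_f[e^{-irY_1}]\big|\dd r
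 \leq2+\frac2{\rho_d}\|\F[f]\|_{\Lp^1}=:D .
\]
So $Y_1$ has a density bounded by $D/(2\pi)$, and
$\mu_m=\E_f[mK_1^2(mY_1)]\leq D\|K_1\|_{\Lp^2}^2/(2\pi)$. The last norm is
finite, since $K_1$ is the Fourier transform of a bounded function with compact
support.
\end{proof}

\subsection{Proof of Section \ref{sec:mm}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For a given estimator $\widehat f(x)$, write
$r(f):=\E_f[|\widehat f(x)-f(x)|^2]^{1/2}$, and set $c_d:=(2\pi)^{-d/2}/2$.
Both lower bounds rest on the following lemma, whose proof we postpone.

\begin{lem}\label{lem:two}
For $0<\gamma\leq\beta$ and $0<h\leq1/2$ there is a density
$g\in\W^\gamma(L_{\beta,d})$ such that every estimator satisfies
\[
 c_d\,h^{\gamma-d/2}\leq r(g)+r(\varphi_1)\exp\big(nh^{2\gamma+d-1}/2\big).
\]
\end{lem}

Take $\gamma=\beta$ and $h=n^{-1/(2\beta+d-1)}/2$. The exponential factor is
then at most $2$, so $r(g)\vee r(\varphi_1)\geq c_dh^{\beta-d/2}/3$. As $g$ and
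$\varphi_1$ lie in $\W^\beta(L)$, the theorem follows with
$c(\beta,d)=2^{d-2\beta}c_d^2/9$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Let $\varepsilon:=h^{\gamma+d/2}$ and consider the density
$g:=(1-\varepsilon)\varphi_1+\varepsilon\varphi_h$. Since
$|\F[\varphi_h](t)|=e^{-h^2\|t\|^2/2}$, a change of variables gives
$\varepsilon\|\varphi_h\|_\gamma\leq\|\varphi_1\|_\gamma$. Hence
$\|g\|_\gamma\leq2\|\varphi_1\|_\beta$, that is, $g\in\W^\gamma(L_{\beta,d})$.
Moreover,
\[
 g(x)-\varphi_1(x)=\varepsilon(2\pi)^{-d/2}(h^{-d}-1)\geq c_d\,h^{\gamma-d/2}.
\]
Put $\ell_j:=\Rad[\varphi_h](S_j,U_j)/\Rad[\varphi_1](S_j,U_j)$. Under
$\PP_{\varphi_1}$ these variables have mean $1$ and lie in $[0,1/h]$ by Example
\ref{ex:normal}, so their variance is at most $1/h$. The likelihood ratio
$Z=\prod_j(1+\varepsilon(\ell_j-1))$ of $\PP_g$ to $\PP_{\varphi_1}$ thus
satisfies
$\E_{\varphi_1}[Z^2]\leq(1+\varepsilon^2/h)^n\leq\exp(nh^{2\gamma+d-1})$. We
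conclude by the triangle and Cauchy--Schwarz inequalities:
\[
 g(x)-\varphi_1(x)
 \leq\E_g\big[|\widehat f(x)-g(x)|\big]
 +\E_{\varphi_1}\big[Z\,|\widehat f(x)-\varphi_1(x)|\big]
 \leq r(g)+r(\varphi_1)\,\E_{\varphi_1}[Z^2]^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proofs of Section \ref{sec:dd}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $n=1$, then $\widehat m=1$ and the risk is at most $b_1^2+1$ by
\eqref{eq:sup} and \eqref{eq:bias}. Let $n\geq2$ and
\[
 \Omega:=\big\{2\xi_m^2\leq\widehat V(m)\text{ for all }m\in\Mn\big\}.
\]

\emph{First, we bound the probability of $\Omega^c$.} For integers
$1\leq k\leq m\leq M_n$, write $v:=nkm^{2d-1}$ and consider the event
\[
 E_{m,k}:=\Big\{|n\xi_m|\geq\sqrt{12\,v\log n}
 \quad\text{and}\quad\sum_{j=1}^nK_m^2(Y_j)\leq v\Big\}.
\]
These events cover $\Omega^c$. Indeed, suppose that $2\xi_m^2>\widehat V(m)$
and take $k=\lfloor\widehat\mu_m\rfloor+1$. Then $k\leq m$, because
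$\widehat\mu_m<m$ by \eqref{eq:sup}. The first condition in $E_{m,k}$ holds
since $1+\widehat\mu_m\geq k$ and $\chi\geq12$, and the second since
$\widehat\mu_m\leq k$.

For fixed $(m,k)$, we apply Lemma \ref{lem:exp} with $T_j=K_m(Y_j)$ and
$\lambda=\sqrt{3\log(n)/v}$. This is allowed, since \eqref{eq:sup} and
$m\vee\log n\leq\sqrt n$ give $\lambda^2T_j^2\leq m\log(n)/(27n)\leq1/4$. On
$E_{m,k}$ we have
\[
 \lambda|n\xi_m|-\lambda^2\sum_{j=1}^nT_j^2\geq6\log n-3\log n=3\log n .
\]
Hence $\PP_f(E_{m,k})\leq2n^{-3}$, and summing over $(m,k)$ yields
\begin{equation}\label{eq:bad}
 \PP_f(\Omega^c)\leq2M_n^2\,n^{-3}.
\end{equation}

\emph{Next, we bound the loss.} Fix $m\in\Mn$ and put $R:=b_m+|\xi_m|$, so that
$|\widehat f_m(x)-f(x)|\leq R$. Using in turn the definition of $\widehat A$,
the non-negativity of $\widehat A$ and $\widehat V$, and the definition of
$\widehat m$, we get
\begin{equation}\label{eq:GL}
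\begin{split}
 |\widehat f_{\widehat m}(x)-\widehat f_m(x)|^2
 &\leq\widehat A(m\wedge\widehat m)+\widehat V(m\vee\widehat m)\\
 &\leq(\widehat A+\widehat V)(m)+(\widehat A+\widehat V)(\widehat m)
 \leq2\widehat A(m)+2\widehat V(m).
\end{split}
\end{equation}
Only indices $m'>m$ contribute to $\widehat A(m)$. For these, \eqref{eq:bias}
shows that on $\Omega$
\[
 |\widehat f_m(x)-\widehat f_{m'}(x)|^2\leq(R+|\xi_{m'}|)^2
 \leq2R^2+\widehat V(m').
\]
Thus $\widehat A(m)\leq2R^2$ on $\Omega$. On $\Omega^c$ we only use
$|\widehat f_{\widehat m}(x)-\widehat f_m(x)|\leq M_n^d/2$, which follows from
\eqref{eq:sup}. Altogether,
\begin{equation}\label{eq:path}
 |\widehat f_{\widehat m}(x)-f(x)|^2
 \leq2R^2+2|\widehat f_{\widehat m}(x)-\widehat f_m(x)|^2
 \leq10R^2+4\widehat V(m)+\tfrac12M_n^{2d}\,\mathbf 1_{\Omega^c}.
\end{equation}

\emph{Finally, we take expectations.} We have $10R^2\leq15b_m^2+30\xi_m^2$, the
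difference being $5(b_m-2|\xi_m|)^2$. Since $\chi\log n\geq12\log2>8$,
\eqref{eq:var} gives $\E_f[\xi_m^2]\leq V(m)/8$. Also
$\E_f[\widehat V(m)]=2V(m)$. So \eqref{eq:path} and \eqref{eq:bad} imply
\[
 \E_f\big[|\widehat f_{\widehat m}(x)-f(x)|^2\big]
 \leq15b_m^2+\Big(\frac{30}8+8\Big)V(m)+\frac{M_n^{2d+2}}{n^3}
 \leq15b_m^2+12V(m)+\frac1n,
\]
where we used $M_n^{2d+2}\leq M_n^{2(2d-1)}\leq n^2$ for $d\geq2$. As
$m\in\Mn$ was arbitrary, the theorem is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loweradap}]
The function $a$ is strictly increasing, so $\kappa:=a(\beta)-a(\beta')>0$. We
apply Lemma \ref{lem:two} to $\widehat f_n(x)$ with $\gamma=\beta'$ and
$h=(\kappa\log(n)/n)^{1/(2\beta'+d-1)}$, which is at most $1/2$ for large $n$.
The exponential factor equals $n^{\kappa/2}$, and
$r(\varphi_1)^2\leq\mathfrak C\,n^{-a(\beta)}$ because
$\varphi_1\in\W^\beta(L)$. Therefore
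\[
 \sup_{f\in\W^{\beta'}(L)}r(f)\geq r(g)\geq
 c_d\Big(\frac{\kappa\log n}n\Big)^{a(\beta')/2}
 -\mathfrak C^{1/2}\,n^{-a(\beta')/2}.
\]
Since $a(\beta')>0$, the second term is negligible against the first. The claim
follows with $c(\beta,\beta',d)=c_d^2\,\kappa^{a(\beta')}$.
\end{proof}

\end{document}
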